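# Confidence Regions with Decision-Dependent Distributions: The Price of Not Assuming Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cutler, Díaz, and Drusvyatskiy identified the optimal asymptotic covariance for estimating the equilibrium of a decision-dependent problem in $\mathbf R^d$. Their theorem adds a smoothness assumption to the Wasserstein–Lipschitz condition that is standard in performative prediction. We ask how small a confidence region can be at a smooth problem if it must remain valid without that assumption, given known Wasserstein and moment bounds. We construct a region whose size is an explicit function of the static and dynamic parts of the Jacobian. On well-conditioned linear Gaussian problems, no adaptive sampling procedure improves its leading term as $d$ grows. When the Wasserstein bound has slack, an interval for one coordinate needs length of order $\sqrt{d/n}$ rather than $1/\sqrt n$. On the same problems, and in every dimension, a one-sided bound can be both valid and efficient if and only if the Wasserstein bound is attained in one particular direction.

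## 1 Introduction

A deployed decision often changes the data on which it is later judged: applicants react to a lending rule, and customers react to a price. Performative prediction (Perdomo et al., 2020) and its multiplayer version (Narang et al., 2023) describe this by distributions $\mathcal D(x)$ indexed by the decision $x\in\mathbf R^d$. The learner knows a map $G(x,z)$, usually the gradient of a loss. It seeks an *equilibrium*, that is, a zero $x^\star$ of
$$R(x)=\mathbb E_{z\sim\mathcal D(x)}\,G(x,z).$$
It learns about $\mathcal D$ by deploying points $x_t$ and observing $z_t\sim\mathcal D(x_t)$. The framework asks little of the population: the standard assumption is that $\mathcal D$ is $\gamma$-Lipschitz in the Wasserstein-1 distance.

Cutler, Díaz, and Drusvyatskiy (2024) proved that the averaged iterates of the stochastic forward-backward method (SFB) satisfy
$$\sqrt n(\bar x_n-x^\star)\rightsquigarrow\mathsf N(0,V),\qquad V=W^{-1}\Sigma W^{-\top},\qquad W=A+B .$$
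Here $\Sigma$ is the noise covariance at equilibrium, and
$$A=\mathbb E_{z\sim\mathcal D(x^\star)}\nabla_xG(x^\star,z),\qquad B=\frac{d}{dy}\,\mathbb E_{z\sim\mathcal D(y)}G(x^\star,z)\Big|_{y=x^\star}$$
are the static and dynamic parts of the Jacobian. They also proved that $V$ is locally minimax optimal, which makes it the benchmark for confidence regions.

Their result needs a further assumption on the population: $R$ must have a Lipschitz Jacobian near $x^\star$. The learner chooses $G$ and can make it smooth, but has no such control over $\mathcal D$. We determine how much of the benchmark survives when this assumption is not trusted. Call a confidence region *honest* if it has the nominal asymptotic coverage uniformly over the Wasserstein–Lipschitz class. We measure its size only at smooth problems, where the benchmark applies. The loss is large even for linear Gaussian problems.

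> **If the Wasserstein bound has slack, an honest interval for one coordinate is longer than the central limit theorem suggests by a factor of order $\sqrt d$.**

### 1.1 Summary of Main Results

Let $G(x,\cdot)$ be $\beta$-Lipschitz and put $\rho=\gamma\beta$, so that $\|B\|_{\rm op}\le\rho$. The slack in this inequality is measured by
$$S=\rho^2I-B^\top B,\qquad S_*=\rho^2I-BB^\top .$$
Fix a unit vector $v$ and define
$$w=W^{-\top}v,\qquad \tau=\operatorname{tr}(SV),\qquad \kappa=\rho^{-2}w^\top S_*w,\qquad H=A^\top A-\rho^2I. \tag{1}$$

**Theorem 1 (Optimal honest regions, informal; see Theorems 7 and 8).** *Suppose that $G$ is smooth and $\alpha$-strongly monotone in expectation, with $\rho<\alpha$. Suppose that the equilibrium is interior, and that the noise has bounded fourth moments and well-conditioned covariance. Let all these bounds be known, and let $n\to\infty$.*

1. ***(Upper bound)*** *There is an honest region such that, at every smooth problem and with high probability, its half-width $\ell$ in direction $v$ and its radius $r$ in the norm $(y^\top Hy)^{1/2}$ satisfy*
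$$n\ell^2\le\tau\kappa+O(d^{5/6}),\qquad nr^2\le\operatorname{tr}(HV)+\tau+O(d^{5/6}).$$
2. ***(Lower bound)*** *Near every linear Gaussian problem, every honest region, based on any adaptive sampling rule, satisfies with high probability*
$$n\ell^2\ge\tau\kappa-O(\sqrt{d\log 2d}),\qquad nr^2\ge\operatorname{tr}(HV)+\tau-O(\sqrt{d\log 2d}).$$

The central limit theorem suggests $n\ell^2=O(1)$ and $nr^2\approx\operatorname{tr}(HV)$. If $\|B\|_{\rm op}/\rho$ is bounded away from one, then $\tau$ and $\tau\kappa$ are of order $d$, and Theorem 1 gives both leading constants.

For example, take $A=\Sigma=I$ and $B=0$, so that the population does not react at all. The usual 95% interval has half-width $1.96/\sqrt n$, whereas the best honest half-width is about $\rho\sqrt{d/n}$. The best honest Euclidean ball is larger than the usual one by a factor of about $(1-\rho^2)^{-1/2}$.

The reason is that almost all deployed points miss the equilibrium by a vector whose covariance is at least about $V/n$. The slack accumulated over that distance, $\tau/n$, lets the response bend where the learner hardly samples. Theorem 1 indicates that this effect disappears when $\kappa=0$. The next result makes that exact in every dimension.

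**Theorem 2 (When efficiency is possible, informal; see Theorem 13).** *At a linear Gaussian problem, an honest upper confidence bound for $v^\top x^\star$ can have the efficient limit law under all local shifts if and only if $\|B^\top w\|=\rho\|w\|$. Under the assumptions of Theorem 1, a single honest bound has this limit law at every smooth problem where the equality holds.*

The equality holds for all $v$ when $B/\rho$ is orthogonal. This is the case in Figure 1 of Cutler et al. (2024), provided the Lipschitz constant is known exactly.

Two limitations should be noted. First, the bounds in Theorem 1 match to leading order in $d$, not for each fixed $d$. Second, the lower bounds cover every admissible triple $(A,B,\Sigma)$, but only for $G(x,z)=Ax+z$. For other maps $G$, smaller regions may exist.

### 1.2 Related Work

**Inference with decision-dependent distributions.** The closest work is Cutler et al. (2024). Zhang, Hou, and Zhang (2026) prove limit theorems and efficiency bounds for repeated retraining. Gao et al. (2026) construct confidence regions by estimating the derivative of a differentiable distribution map from perturbed deployments; our pilot stage uses the same device. Convergence rates that need no derivative of $\mathcal D$ go back to Mendler-Dünner et al. (2020). They yield honest balls whose radius depends on the worst-case constant $\alpha-\rho$. Jagadeesan, Zrnic, and Mendler-Dünner (2022) use the Wasserstein bound to draw conclusions about undeployed decisions, as we do in (5) below. To our knowledge, the optimal instance-dependent size of honest regions for equilibria was not known.

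**Honest confidence sets.** The notion is due to Li (1989). Low (1997) and Armstrong and Kolesár (2018) showed that honest intervals for linear functionals can adapt very little to additional smoothness. Our lower bound follows their principle that a region must cover every undetectable alternative. Here the design is adaptive, the target is a nonlinear functional, and the rate in $n$ remains parametric. Testing a fit by an unbiased estimate of a squared norm is a standard tool for confidence balls (Robins and van der Vaart, 2006).

**Nonsmooth functionals.** Hirano and Porter (2012) rule out regular estimation of nondifferentiable functionals. Koltchinskii and Zhilova (2021) show how limited smoothness produces dimension-dependent errors for a known functional of a Gaussian mean. The order $\sqrt{d/n}$ is analogous to their bounds. In our problem the response is unknown, and the loss is incurred at exactly linear problems.

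### 1.3 Outline

Sections 2 and 3 fix the notation and the problem class. Section 4 constructs the confidence region, and Section 5 proves the lower bound. Section 6 treats efficient one-sided bounds. Two supporting proofs are in the appendix.

## 2 Notation and Definitions

The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices. For $M\succeq0$, put $\|x\|_M=(x^\top Mx)^{1/2}$.

**Size of a set.** For a closed set $\mathcal C\subset\mathbf R^d$, define
$$\ell_v(\mathcal C)=\tfrac12\sup_{y,y'\in\mathcal C}v^\top(y-y'),\qquad r_M(\mathcal C)=\inf_{c}\sup_{y\in\mathcal C}\|y-c\|_M .$$
Both are zero if $\mathcal C$ is empty.

**Gaussian quadratic forms.** Let $X\sim\mathsf N(0,\Gamma)$ in $\mathbf R^d$, let $M\succeq0$ and $\lambda>0$, and put $\Xi=\sqrt{d\lambda}+\lambda$. Then
$$\mathbb P\{\|X\|_M^2>\operatorname{tr}(M\Gamma)+2\|M\|\|\Gamma\|\,\Xi\}\le e^{-\lambda}, \tag{2}$$
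$$\sup_{a\in\mathbf R^d}\mathbb P\{\|a+X\|_M^2<\operatorname{tr}(M\Gamma)-2\|M\|\|\Gamma\|\,\Xi\}\le e^{-\lambda}. \tag{3}$$
For $a=0$ these follow from Laurent and Massart (2000, Lemma 1). The supremum is covered by the inequality of Anderson (1955): shifting a centered Gaussian does not increase the probability of a symmetric convex set.

**Limits.** From here on, $O$, $o$, $O_P$, and $o_P$ refer to $n\to\infty$ with $d$ fixed, unless another limit is named. Their implied constants may depend on $d$.

## 3 Background on Honest Inference for Equilibria

Fix a compact convex set $\mathcal X\subset\mathbf R^d$ containing the ball of radius 2 about the origin. Fix also a Polish metric space $\mathcal Z$ and a known map $G\colon\mathcal X\times\mathcal Z\to\mathbf R^d$.

**Assumption 1 (Loss regularity).** The map $G(x,\cdot)$ is $\beta$-Lipschitz. The Jacobian $\nabla_xG$ exists, has norm at most $L$, and is $\Lambda$-Lipschitz in each of $x$ and $z$.

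Given a distribution map $\mathcal D$ with finite first moments, write $G_x(y)=\mathbb E_{z\sim\mathcal D(x)}G(y,z)$, so that $R(x)=G_x(x)$. Let $\xi_x=G(x,z)-R(x)$ with $z\sim\mathcal D(x)$, and let $\Sigma(x)$ be its covariance.

**Definition 3 (Problem class).** Fix positive constants $\gamma,\alpha,\underline\sigma,\bar\sigma,K$ with $0<\rho:=\gamma\beta<\alpha$. The class $\mathcal P$ consists of the maps $\mathcal D$ such that, for all $x,x'\in\mathcal X$:

1. **(Lipschitz response)** $W_1(\mathcal D(x),\mathcal D(x'))\le\gamma\|x-x'\|$.
2. **(Monotonicity)** $G_x(\cdot)$ is $\alpha$-strongly monotone.
3. **(Moments)** $\underline\sigma^2I\preceq\Sigma(x)\preceq\bar\sigma^2I$ and $\mathbb E\|\xi_x\|^4\le K$.
4. **(Interiority)** $R$ has a zero $x^\star$ with $\|x^\star\|\le1$.

A problem in $\mathcal P$ is *smooth* if $R$ has a Lipschitz Jacobian near $x^\star$.

Kantorovich duality gives the deviation bound used by Cutler et al. (2024):
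$$\|G_x(y)-G_{x'}(y)\|\le\rho\|x-x'\|. \tag{4}$$
Hence $R$ is $(\alpha-\rho)$-strongly monotone and $(L+\rho)$-Lipschitz, and $x^\star$ is unique.

The matrices $A=\nabla G_{x^\star}(x^\star)$ and $\Sigma=\Sigma(x^\star)$ are defined throughout $\mathcal P$. Taking $y=x$ and $x'=x^\star$ in (4), and expanding $G_{x^\star}$ about $x^\star$, gives
$$\|R(x)+A(x^\star-x)-\varepsilon(x)\|\le\rho\|x^\star-x\|,\qquad \|\varepsilon(x)\|\le\tfrac{\Lambda}{2}\|x^\star-x\|^2. \tag{5}$$
At a smooth problem, put $W=\nabla R(x^\star)$ and $B=W-A$. Then (5) shows $\|B\|\le\rho$.

A *procedure* with budget $n$ deploys points $x_1,\dots,x_n\in\mathcal X$. Each is a measurable function of the earlier samples and an independent random seed. The procedure outputs a closed random set $\mathcal C_n$, and all its rules may depend on $n$. Fix $\delta\in(0,1/3)$.

**Definition 4 (Honesty).** The regions $\mathcal C_n$ are *honest* if
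$$\liminf_{n\to\infty}\ \inf_{\mathcal D\in\mathcal P}\ \mathbb P_{\mathcal D}\{x^\star\in\mathcal C_n\}\ge1-\delta .$$

The letters $c,C,C_1,\dots$ denote positive constants that depend only on $\alpha,\rho,L,\underline\sigma,\bar\sigma,\delta$. In particular, **they do not depend on $d$**. Call a triple $(A,B,\Sigma)$ *admissible* if
$$A+A^\top\succeq2\alpha I,\qquad\|A\|\le L,\qquad\|B\|\le\rho,\qquad\underline\sigma^2I\preceq\Sigma\preceq\bar\sigma^2I .$$
For such a triple, $\|W\|$ and $\|W^{-1}\|$ are at most $C$, and the eigenvalues of $V$ and $H$ lie in $[c,C]$. Also $0\le\tau\le Cd$ and $0\le\kappa\le C$.

Both of our bounds come from one quadratic form. Suppose that the data are explained by the linear field $W(x-\theta)$. Ignoring $\varepsilon$, inequality (5) says that deploying $\theta+e$ excludes the candidate equilibrium $\theta+h$ when
$$\Phi(h,e):=\|Ah+Be\|^2-\rho^2\|e-h\|^2$$
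is positive. With $J=B^\top A+\rho^2I=B^\top W+S$, this form expands as
$$\Phi(h,e)=\|h\|_H^2+2\langle Jh,e\rangle-\|e\|_S^2. \tag{6}$$

**Lemma 5 (Saddle points).** *For an admissible triple and $s\in\mathbf R$, put*
$$h_s=s\rho^{-2}W^{-1}S_*w,\qquad e_s=h_s+s\rho^{-2}B^\top w .$$
*Then $v^\top h_s=s\kappa$ and $\|Wh_s\|^2\le s^2\kappa$. For all $e$ and $h$,*
$$\Phi(h_s,e)=s^2\kappa-\|e-e_s\|_S^2,\qquad \Phi(h,e_s)\ge2s\,v^\top h-s^2\kappa. \tag{7}$$

*Proof.* The first two claims follow from (1) and $0\preceq\rho^{-2}S_*\preceq I$. Next, $Ah_s+Be_s=sw$ and $\rho^2(e_s-h_s)=sB^\top w$. Therefore, at $(h_s,e_s)$,
$$\Phi=s^2\kappa,\qquad\nabla_e\Phi=0,\qquad\nabla_h\Phi=2s(A+B)^\top w=2sv .$$
By (6), the Hessian in $e$ is $-2S$ and the Hessian in $h$ is $2H\succ0$. Taylor expansion gives (7). ∎

Our procedures begin with a standard pilot stage, described in Appendix A.

**Lemma 6 (Pilot).** *Let $n_0=\lceil n^{9/10}\rceil$. With $(d+2)n_0$ samples, one can compute $p\in\mathcal X$ and an admissible triple $(\hat A,\hat B,\hat\Sigma)$ with the following properties.*

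1. *Uniformly over $\mathcal P$, $\|p-x^\star\|+\|\hat A-A\|=O_P(n^{-9/20})$ and $\hat\Sigma-\Sigma=o_P(1)$.*
2. *At a smooth problem, $\|\hat B-B\|=O_P(n^{-9/40})$.*

*Moreover, the maps $\Sigma(\cdot)$ are equicontinuous over $\mathcal P$. There is also a known $M_0$ such that $k$ steps of SFB give a point with mean squared error at most $M_0/k$ throughout $\mathcal P$.*

A hat on any quantity means that it is computed from $(\hat A,\hat B,\hat\Sigma)$. All our statements "at a smooth problem" hold uniformly over problems that share $(A,B,\Sigma)$, the radius of the neighborhood of smoothness, and the Lipschitz constant of $\nabla R$. The proofs use smoothness only through these quantities.

## 4 An Honest Confidence Region

The procedure fits a linear model and spends most of its budget on one Newton step. It then audits the model at three points. Two of them are deliberately displaced from the estimate, along the vector $e_s$ of Lemma 5.

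**Algorithm 1 (Audited one-step region).** Put $k=\lfloor nd^{-1/6}/26\rfloor$.

1. **Pilot.** Apply Lemma 6, and set $s=\big((\hat\tau+d^{5/6})/(\hat\kappa+d^{-1/6})\big)^{1/2}$.
2. **Estimate.** Draw $n_1=n-13k-(d+2)n_0$ new samples at $p$. Let $\bar G$ be the average of $G(p,z)$, and set $\hat x=p-\hat W^{-1}\bar G$.
3. **Audit.** For $j\in\{-1,0,1\}$, put $x^{(j)}=\hat x+j\hat e_s/\sqrt n$ and
$$\Delta_j=\sqrt n\,\big(R(x^{(j)})-R(p)-\hat W(x^{(j)}-p)\big).$$
Form two independent unbiased estimates of $\Delta_j$, each from $k$ new samples at $x^{(j)}$ and $k$ at $p$. Let $T_j$ be their inner product.
4. **Output.** If $T_j\le2C_1d^{2/3}$ for all $j$, return the set of $y$ satisfying
$$n\,(v^\top(y-\hat x))^2\le\hat\tau\hat\kappa+C_2d^{5/6},\qquad n\|y-\hat x\|_{\hat H}^2\le\operatorname{tr}(\hat H\hat V)+\hat\tau+C_2d^{5/6}.$$
Otherwise, run $k$ steps of SFB and return the ball of radius $\sqrt{10M_0/(\delta k)}$ about the result.

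A prescribed point outside $\mathcal X$ is replaced by its projection. This happens with probability $o(1)$ uniformly over $\mathcal P$, so we ignore it.

**Theorem 7 (Upper bound).** *Let Assumption 1 hold. There are constants $C_1,C_2,C$ for which Algorithm 1 is honest and always returns a set of diameter $O(n^{-1/2})$. At every smooth problem, with probability at least $1-\delta-o(1)$,*
$$n\,\ell_v(\mathcal C_n)^2\le\tau\kappa+Cd^{5/6},\qquad n\,r_H(\mathcal C_n)^2\le\operatorname{tr}(HV)+\tau+Cd^{5/6}.$$

### 4.1 Proof of Theorem 7

The diameter bound is immediate. Fix any $\mathcal D\in\mathcal P$; Steps 1–4 are uniform in $\mathcal D$. Define
$$\theta=p-\hat W^{-1}R(p),\qquad h=\sqrt n(x^\star-\theta),\qquad\zeta=\sqrt n(\hat x-\theta).$$
The vector $h$ is unknown, but it is determined before the main sample is drawn. It therefore cannot align with the noise $\zeta$, and this is what gives the sharp constant. Lemma 6 also gives $\|x^{(j)}-x^\star\|=O_P(n^{-9/20})$.

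**Step 1 (The main sample).** Given the pilot, $\zeta$ is a sum of $n_1$ i.i.d. centered vectors with fourth moments $O(n^{-2})$. Its covariance is
$$\Gamma=\frac n{n_1}\hat W^{-1}\Sigma(p)\hat W^{-\top}\preceq CI,\qquad\text{where}\quad \frac n{n_1}\le1+d^{-1/6}+o(1).$$
If $0\preceq M\preceq CI$ is determined by the pilot, then
$$\operatorname{Var}\|\zeta\|_M^2\le2\operatorname{tr}\big((M\Gamma)^2\big)+O(1/n)\le Cd$$
for large $n$. Also $\operatorname{tr}(M\Gamma)\le\operatorname{tr}(M\hat V)+Cd^{5/6}+o_P(1)$. By Chebyshev's inequality, each of the following six bounds fails with probability at most $\delta/10+o(1)$:
$$|\langle a,\zeta\rangle|\le C\|a\|\quad\text{for }a\in\{v,\hat Hh,\hat Jh,\hat S\hat e_s\}, \tag{8}$$
$$\|\zeta\|_M^2\le\operatorname{tr}(M\hat V)+Cd^{5/6}\quad\text{for }M\in\{\hat H,\hat S\}. \tag{9}$$
Since $\hat H\succeq cI$, (9) implies $\|\zeta\|\le C\sqrt d$.

**Step 2 (The audit).** Condition on the first two stages. Each estimate of $\Delta_j$ has covariance $\Gamma_j\preceq2\bar\sigma^2(n/k)I\preceq Cd^{1/6}I$. Thus $T_j$ has mean $\|\Delta_j\|^2$ and variance
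$$2\|\Delta_j\|_{\Gamma_j}^2+\operatorname{tr}(\Gamma_j^2)\le C\big(d^{1/6}\|\Delta_j\|^2+d^{4/3}\big).$$
Choose $C_1$ so that, for each $j$, the bound
$$\big|T_j-\|\Delta_j\|^2\big|\le\tfrac12\|\Delta_j\|^2+C_1d^{2/3} \tag{10}$$
fails with probability at most $\delta/10$.

By Markov's inequality, the fallback ball misses $x^\star$ with probability at most $\delta/10$. The ten failure probabilities sum to at most $\delta+o(1)$. It therefore suffices to prove coverage when (8)–(10) hold and the audit passes. In that case $\|\Delta_j\|\le Cd^{1/3}$ for all $j$.

**Step 3 (The certificate).** Put $e=\zeta+j\hat e_s=\sqrt n(x^{(j)}-\theta)$. The definitions give
$$\sqrt n\,\big(R(x^{(j)})+\hat A(x^\star-x^{(j)})\big)=\hat Ah+\hat Be+\Delta_j .$$
In (5), dropping $\varepsilon$ and replacing $A$ by $\hat A$ costs $O_P(n^{-9/10})$. So, outside an event of probability $o(1)$,
$$\|\hat Ah+\hat Be\|\le\rho\|e-h\|+Cd^{1/3}. \tag{11}$$
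For $j=0$ this yields $(\alpha-\rho)\|h\|\le2\rho\|\zeta\|+Cd^{1/3}$, and hence $\|h\|\le C\sqrt d$.

Since $\|\hat e_s\|\le Cs$, squaring (11) gives $\hat\Phi(h,e)\le C(d^{5/6}+|j|\,s\,d^{1/3})$. By (6),
$$\hat\Phi(h,j\hat e_s)=\hat\Phi(h,e)-2\langle\hat Jh-j\hat S\hat e_s,\zeta\rangle+\|\zeta\|_{\hat S}^2 .$$
Applying (8) and (9), we obtain
$$\hat\Phi(h,j\hat e_s)\le\hat\tau+C\big(d^{5/6}+|j|\,s\,d^{1/3}\big). \tag{12}$$

**Step 4 (Coverage).** Note that $\sqrt n(x^\star-\hat x)=h-\zeta$. For $j=0$, the left side of (12) is $\|h\|_{\hat H}^2$. Together with (8) and (9), this gives
$$\|h-\zeta\|_{\hat H}^2\le\hat\tau+\operatorname{tr}(\hat H\hat V)+Cd^{5/6}.$$

For $j=\pm1$, combine (12) with the inequality in (7), applied at $\pm s$. Using (8) for $v^\top\zeta$, we get
$$|v^\top(h-\zeta)|\le\frac{\hat\tau}{2s}+\frac{s\hat\kappa}{2}+C\Big(\frac{d^{5/6}}s+d^{1/3}\Big)\le P+C\Big(\frac{d^{5/6}}s+d^{1/3}\Big),$$
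where $P^2=(\hat\tau+d^{5/6})(\hat\kappa+d^{-1/6})$. We have
$$P^2\le\hat\tau\hat\kappa+Cd^{5/6},\qquad P\le C\sqrt d,\qquad P\le Cs,\qquad s^2\ge c\,d^{5/6}.$$
Squaring therefore gives $(v^\top(h-\zeta))^2\le\hat\tau\hat\kappa+Cd^{5/6}$. For $C_2$ large enough, $x^\star\in\mathcal C_n$. This proves honesty.

**Step 5 (Size).** At a smooth problem, Taylor's theorem and Lemma 6 give
$$\|\Delta_j\|=\sqrt n\;O_P\big(n^{-9/10}+n^{-9/40}n^{-9/20}\big)=o_P(1).$$
By (10), the audit passes with probability at least $1-\delta-o(1)$. The matrices $\hat A,\hat B,\hat\Sigma$ are consistent, so the size bounds follow from the form of the output. ∎

## 5 Asymptotic Optimality

Fix an admissible triple $(A,B,\Sigma)$. The *Gaussian model* is
$$\mathcal Z=\mathbf R^d,\qquad G(x,z)=Ax+z,\qquad\mathcal D(x)=\mathsf N(m(x),\Sigma),$$
with $\beta=1$, $\gamma=\rho$, and $K\ge3d^2\bar\sigma^4$. Such a problem belongs to $\mathcal P$ whenever $m$ is $\rho$-Lipschitz and the equilibrium lies in the unit ball. For symmetric $A$, it is a performative prediction problem with loss $\frac12x^\top Ax+z^\top x$.

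The *linear problems* $\mathcal D^\theta$ have mean $m_\theta(x)=Bx-W\theta$ and equilibrium $\theta$. As in local minimax theory, we exclude procedures tailored to a single $\theta$ by shifting it at scale $n^{-1/2}$. Let $\bar{\mathbb P}$ be the law under which $\theta\sim\mathsf N(0,dV/n)$ and the procedure interacts with $\mathcal D^\theta$.

**Theorem 8 (Lower bound).** *In the Gaussian model, let $\mathcal C_n$ be honest. Each of the inequalities*
$$n\,\ell_v(\mathcal C_n)^2\ge\tau\kappa-C\sqrt{d\log2d},\qquad n\,r_H(\mathcal C_n)^2\ge\operatorname{tr}(HV)+\tau-C\sqrt{d\log2d}$$
*holds with $\bar{\mathbb P}$-probability at least $1-3\delta-o(1)$.*

Theorem 7 holds uniformly over $\{\mathcal D^\theta:\|\theta\|\le1\}$, and hence under $\bar{\mathbb P}$. The two theorems therefore bound the same quantities.

### 5.1 Hidden Equilibria

The first lemma moves the equilibrium while changing the response only where (5) forces a change. It applies the extension formula of McShane (1934) in a seminorm that measures the available slack.

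**Lemma 9 (Moving the equilibrium).** *For all $\theta,h\in\mathbf R^d$, there is a $\rho$-Lipschitz map $m_{\theta,h}$ such that:*

1. *$A(\theta+h)+m_{\theta,h}(\theta+h)=0$;*
2. *$\|m_{\theta,h}(x)-m_\theta(x)\|\le\|Wh\|$ for all $x$;*
3. *$m_{\theta,h}(x)=m_\theta(x)$ whenever $\Phi(h,x-\theta)\le0$.*

*Proof.* For $h=0$, take $m_\theta$. Otherwise put $y=\theta+h$, $b=Wh$, $q=-b/\|b\|$, and $\Pi=I-qq^\top$. Since $\|B\|\le\rho$, the formula
$$\nu(u)=\big(\rho^2\|u\|^2-\|\Pi Bu\|^2\big)^{1/2}$$
defines a seminorm, and $|q^\top Bu|\le\nu(u)$. Set
$$\phi(x)=\big(\|b\|-\nu(x-y)-q^\top B(x-y)\big)_+,\qquad m_{\theta,h}=m_\theta+\phi\,q .$$
Then $0\le\phi\le\|b\|=\phi(y)$, which gives the first two claims.

The component of $m_{\theta,h}$ along $q$ is
$$\max\big\{q^\top m_\theta(x),\ q^\top m_\theta(y)+\|b\|-\nu(x-y)\big\}.$$
This is a maximum of two functions that are 1-Lipschitz with respect to $\nu$. The orthogonal component is $\Pi m_\theta$. Hence
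$$\|m_{\theta,h}(x)-m_{\theta,h}(x')\|^2\le\nu(x-x')^2+\|\Pi B(x-x')\|^2=\rho^2\|x-x'\|^2 .$$

Finally, suppose $\phi(x)>0$ and put $u=x-y$. Then $\|b\|-q^\top Bu>\nu(u)$, so
$$\|b+Bu\|^2=(\|b\|-q^\top Bu)^2+\|\Pi Bu\|^2>\rho^2\|u\|^2. \tag{13}$$
With $e=x-\theta$, we have $u=e-h$ and $b+Bu=Ah+Be$. Thus (13) says that $\Phi(h,e)>0$. ∎

Since $n\to\infty$ with $d$ fixed, the learner can certainly visit the modified region. The next lemma limits how often it does so.

Put $n'=n+n/d$. Let $g$ be a random vector, independent of $\theta$, whose law does not depend on $n$. Under $\bar{\mathbb P}$, take $g$ independent of the data as well. Let $\bar{\mathbb P}^g$ be the law under which the procedure instead interacts with the mean map $m_{\theta,\,g/\sqrt{n'}}$. For $\zeta\sim\mathsf N(0,V)$ independent of $g$, define
$$\mathcal E(g)=\sup_{a\in\mathbf R^d}\mathbb E\big[\|Wg\|^2\,\mathbf 1\{\Phi(g,a+\zeta)>0\}\big].$$

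**Lemma 10 (Undetectability).** *For every procedure, the total variation distance between $\bar{\mathbb P}$ and $\bar{\mathbb P}^g$ is at most $\sqrt{\mathcal E(g)}/(2\underline\sigma)$. Consequently, if $\mathcal C_n$ is honest, then*
$$\bar{\mathbb P}\big\{\theta+g/\sqrt{n'}\in\mathcal C_n\big\}\ge1-\delta-\frac{\sqrt{\mathcal E(g)}}{2\underline\sigma}-o(1). \tag{14}$$

*Proof.* Under $\mathcal D^\theta$, the vectors $W^{-1}(Bx_t-z_t)$ are i.i.d. $\mathsf N(\theta,V)$, whatever the sampling rule. Together with the seed, they determine the history. After $t$ samples, the posterior of $\theta$ under $\bar{\mathbb P}$ is therefore Gaussian with covariance
$$V/(t+n/d)\succeq V/n'. \tag{15}$$
The point $x_t$ is determined by the earlier history. So $\sqrt{n'}(x_t-\theta)$ has the law of $a+\zeta$ for some random $a$ independent of $\zeta$. It is also independent of $g$.

The chain rule for relative entropy, Lemma 9, and the homogeneity of $\Phi$ now give
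$$\mathrm{KL}(\bar{\mathbb P}\,\|\,\bar{\mathbb P}^g)\le\frac1{2\underline\sigma^2n'}\sum_{t=1}^n\bar{\mathbb E}\Big[\|Wg\|^2\,\mathbf 1\big\{\Phi\big(g,\sqrt{n'}(x_t-\theta)\big)>0\big\}\Big]\le\frac{\mathcal E(g)}{2\underline\sigma^2}.$$
Pinsker's inequality proves the first claim.

With probability $1-o(1)$, the modified equilibrium lies in the unit ball, and then the modified problem belongs to $\mathcal P$. Honesty gives coverage $1-\delta-o(1)$ under $\bar{\mathbb P}^g$, and (14) follows. ∎

### 5.2 Proof of Theorem 8

Let $\lambda=C_3\log2d$ and $\Xi=\sqrt{d\lambda}+\lambda$. The constant $C_3$ is chosen last; the other constants in the proof do not depend on it.

**Width.** By (3), there is $C_4$ such that
$$\sup_a\mathbb P\{\|a+\zeta\|_S^2<\tau-C_4\Xi\}\le e^{-\lambda}.$$
If $\kappa=0$ or $\tau\le C_4\Xi$, there is nothing to prove. Otherwise choose $s>0$ with $s^2\kappa=\tau-C_4\Xi$. Lemma 5 gives
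$$\mathcal E(h_{\pm s})\le\tau e^{-\lambda}\le Cde^{-\lambda},$$
which is at most $\underline\sigma^2\delta^2$ when $C_3$ is large.

By (14), both points $\theta\pm h_s/\sqrt{n'}$ lie in $\mathcal C_n$ with probability at least $1-3\delta-o(1)$. On this event,
$$n\,\ell_v(\mathcal C_n)^2\ge\frac n{n'}s^2\kappa^2=\frac d{d+1}(\tau-C_4\Xi)\kappa\ge\tau\kappa-C\Xi .$$

**Radius.** We now hide the equilibrium in a random direction. Let $\omega\sim\mathsf N(0,I)$ and $g=sW^{-1}S_*^{1/2}\omega$. Since $\operatorname{tr}S_*=\operatorname{tr}S\ge c\tau$, we have $\mathbb E\|g\|_H^2\ge cs^2\tau$. For any $C_5$, we can therefore choose $s\in[0,C]$ so that
$$\mathbb E\|g\|_H^2=(\tau-C_5\Xi)_+,\qquad\operatorname{Cov}(g)\preceq CI,$$
with $C$ independent of $C_5$.

We claim that $\mathcal E(g)\le Cde^{-\lambda/2}$ when $C_5$ is large. This is trivial if $g=0$, so assume $\tau>C_5\Xi$. For fixed $e$, the variable $\langle Jg,e\rangle$ is centered Gaussian with variance
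$$s^2\|Be+W^{-\top}Se\|_{S_*}^2\le C\|e\|_S^2 .$$
Here we used $J=B^\top W+S$, together with $B^\top S_*B=B^\top BS\preceq\rho^2S$ and $S^2\preceq\rho^2S$.

Fix $a$ and put $e=a+\zeta$. By (2), (3), and the Gaussian tail bound, with probability at least $1-3e^{-\lambda}$,
$$\|g\|_H^2\le\tau-C_5\Xi+C\Xi,\qquad\|e\|_S^2\ge\tau-C\Xi,\qquad2\langle Jg,e\rangle\le C\sqrt\lambda\,\|e\|_S .$$
With $\eta=\min\{1,\sqrt{\lambda/d}\}$, the last bound is at most $\eta\|e\|_S^2+C\Xi$. Since $\eta\tau\le C\Xi$, formula (6) gives
$$\Phi(g,e)\le-C_5\Xi+C\Xi\le0$$
for $C_5$ large. The claim follows from the Cauchy–Schwarz inequality and $\mathbb E\|Wg\|^4\le Cd^2$.

For $C_3$ large, (14) shows that $y=\theta+g/\sqrt{n'}$ lies in $\mathcal C_n$ with probability at least $1-2\delta-o(1)$. By (15), given the data and the seed, $y$ is Gaussian with covariance $(V+\operatorname{Cov}(g))/n'$. By (3), any set with
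$$n'\,r_H^2<\operatorname{tr}(HV)+(\tau-C_5\Xi)_+-C\Xi$$
contains $y$ with conditional probability at most $e^{-\lambda}\le\delta$. Hence $\mathcal C_n$ is such a set with probability at most $3\delta+o(1)$. Since $n/n'=d/(d+1)$ and $\Xi$ is at most a constant multiple of $\sqrt{d\log2d}$, the theorem follows. ∎

**Remark 11 (Smooth alternatives).** Theorem 8 remains true if honesty is required only over infinitely differentiable mean maps. Indeed, mollify $m_{\theta,h}$ and add a constant to restore its equilibrium. The resulting maps are $\rho$-Lipschitz and converge uniformly, so for fixed $n$ the laws of the data converge in total variation. Thus assuming smoothness does not help unless it comes with a quantitative bound.

One could instead allow nonsmooth problems and give up uniformity. This does not help either, as we prove in Appendix B.

**Proposition 12 (Pointwise coverage).** *In the Gaussian model, let $\|B\|<\rho$. Suppose only that $\liminf_n\mathbb P_{\mathcal D}\{x^\star\in\mathcal C_n\}>1-\delta$ for each $\mathcal D\in\mathcal P$. Then there is a $\rho$-Lipschitz map $\tilde m$, affine with slope $B$ near its equilibrium, such that the conclusion of Theorem 8 holds with $m_\theta=\tilde m-W\theta$. The map $\tilde m$ can be taken arbitrarily close to $x\mapsto Bx$ in the supremum norm on $\mathcal X$.*

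## 6 Efficient One-Sided Bounds

An upper bound $U_n$ is honest if the half-space $\{y:v^\top y\le U_n\}$ is honest. Put $\varsigma^2=v^\top Vv$, and let $c_\delta$ be the $(1-\delta)$-quantile of $\mathsf N(0,1)$. The bound $U_n=v^\top\bar x_n+c_\delta\varsigma/\sqrt n$ obtained from averaged SFB satisfies
$$\sqrt n\,(U_n-v^\top x^\star)\rightsquigarrow\mathsf N(c_\delta\varsigma,\varsigma^2). \tag{16}$$
We ask when an honest bound can do the same. Note that $\kappa=0$ is equivalent to $\|B^\top w\|=\rho\|w\|$.

**Theorem 13 (Efficiency).** *Let $d\ge1$.*

1. ***(Sufficiency)*** *Under Assumption 1, there is an honest upper bound that satisfies (16) at every smooth problem with $\kappa=0$. In the Gaussian model with $\kappa=0$, it satisfies (16) under $\mathcal D^{u/\sqrt n}$ for every $u\in\mathbf R^d$.*
2. ***(Necessity)*** *In the Gaussian model with $\kappa>0$, no honest upper bound satisfies (16) under $\mathcal D^{u/\sqrt n}$ for every $u\in\mathbf R^d$.*

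### 6.1 Proof of Theorem 13

**Necessity.** If $\kappa>0$, then $S_*\ne0$ and hence $S\ne0$. Lemma 5 and Anderson's inequality give
$$\mathcal E(h_s)\le s^2\kappa\;\mathbb P\{\|\zeta\|_S^2<s^2\kappa\}=o(s^2)\qquad\text{as }s\downarrow0 .$$
By (14), every honest bound satisfies
$$\liminf_{n\to\infty}\ \bar{\mathbb P}\Big\{\sqrt n(U_n-v^\top\theta)\ge s\kappa\sqrt{d/(d+1)}\Big\}\ge1-\delta-o(s)\qquad\text{as }s\downarrow0.$$
Suppose that (16) holds for every $u$. The law of $\sqrt n\,\theta$ does not depend on $n$. By dominated convergence, the left side equals the corresponding tail probability of $\mathsf N(c_\delta\varsigma,\varsigma^2)$. This tail equals $1-\delta$ at $s=0$ and has a strictly negative derivative there, a contradiction.

**Construction for sufficiency.** The best bound that (5) provides from one deployment is
$$\Psi(r)=\max\{v^\top y:\|r+Ay\|\le\rho\|y\|\}=\max_{\|B'\|\le\rho}\big(-v^\top(A+B')^{-1}r\big). \tag{17}$$
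Put $Q=AH^{-1}A^\top-I$, which is positive definite because $0\prec H\prec A^\top A$. The constraint in (17) reads $\|y+H^{-1}A^\top r\|_H\le\|r\|_Q$. Therefore
$$\Psi(r)=-v^\top H^{-1}A^\top r+\|v\|_{H^{-1}}\|r\|_Q .$$
This function is positively homogeneous in $r$, and smooth in $(A,r)$ for $r\ne0$. Its Hessian in $r$ has norm at most $C/\|r\|$. By (17), each gradient has the form $-(A+B')^{-\top}v$, so $c\le\|\nabla\Psi\|\le C$.

Run the pilot, and let $\hat u_0$ be the unit vector along $\hat B^\top\hat w$, or any unit vector if this is zero. Deploy
$$x=p+n^{-1/3}\hat u_0$$
for all remaining samples, and let $\bar G$ be the average of $G(x,z)$. Output
$$U_n=v^\top x+\hat\Psi(\bar G)+c_\delta\|\nabla\hat\Psi(\bar G)\|_{\hat\Sigma}/\sqrt n ,$$
with $U_n=\infty$ if $\bar G=0$.

**Honesty.** Put $r=R(x)$ and $\bar\xi=\bar G-r$. Uniformly over $\mathcal P$, with probability $1-o(1)$, both $\|x-x^\star\|$ and $\|r\|$ lie between $cn^{-1/3}$ and $Cn^{-1/3}$. Also $\bar\xi=O_P(n^{-1/2})$. Taylor expansion and Lemma 6 give, uniformly,
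$$U_n-v^\top x^\star=\underbrace{v^\top(x-x^\star)+\Psi(r)}_{\text{gap}}+\nabla\Psi(r)^\top\bar\xi+\frac{c_\delta\|\nabla\Psi(r)\|_{\Sigma(x)}}{\sqrt n}+o_P(n^{-1/2}). \tag{18}$$
By (5), $v^\top(x^\star-x)\le\Psi(r-\varepsilon(x))$. The gap is therefore at least $-O_P(n^{-2/3})$.

Given the pilot, $\nabla\Psi(r)^\top\bar\xi$ is an average of $n-o(n)$ i.i.d. centered variables. They have variance $\|\nabla\Psi(r)\|^2_{\Sigma(x)}\ge c$ and bounded third moments. The Berry–Esseen theorem and (18) now prove honesty.

**Efficiency.** Consider a smooth problem with $\kappa=0$. Then $S_*w=0$, so Lemma 5 with $s=1$ gives $e_1=\rho^{-2}B^\top w\ne0$. Put $u_0=e_1/\|e_1\|$ and $F(r)=\Psi(r)+w^\top r$. Taking $B'=B$ in (17) shows $F\ge0$.

If $\|We_1+Ay\|\le\rho\|y\|$, then $\Phi(e_1+y,e_1)\le0$. By (7), this implies $v^\top(e_1+y)\le0$. Hence $F(Wu_0)=0$. Since this is a minimum, $\nabla F(Wu_0)=0$.

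Lemma 6 gives $r=n^{-1/3}\big(Wu_0+O_P(n^{-7/60})\big)$. Homogeneity and a second-order expansion yield
$$F(r)=O_P(n^{-1/3-7/30})=o_P(n^{-1/2}),\qquad\nabla\Psi(r)=-w+o_P(1).$$
By smoothness, $v^\top(x-x^\star)=w^\top r+O_P(n^{-2/3})$. So the gap in (18) is $o_P(n^{-1/2})$. Since $\|w\|_\Sigma=\varsigma$, we obtain (16). All these estimates are uniform over $\{\mathcal D^\theta:\|\theta\|\le1\}$, which covers the local shifts. ∎

## Appendix A. Proof of Lemma 6

Put $\mu=\alpha-\rho$ and run SFB in the form
$$x_{t+1}=\operatorname{proj}_{\mathcal X}\big(x_t-G(x_t,z_t)/(\mu t)\big).$$
Throughout $\mathcal P$, the second moment of $G(x_t,z_t)$ is at most $M_1=(L+\rho)^2\operatorname{diam}(\mathcal X)^2+d\bar\sigma^2$. By strong monotonicity, $a_t=\mathbb E\|x_t-x^\star\|^2$ satisfies
$$a_{t+1}\le(1-2/t)\,a_t+M_1/(\mu t)^2 .$$
Induction gives $a_t\le M_0/t$ with $M_0=\max\{2\operatorname{diam}(\mathcal X)^2,M_1/\mu^2\}$. Let $p$ be the iterate after $n_0$ steps.

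An optimal coupling of $\mathcal D(x)$ and $\mathcal D(x')$ gives $\mathbb E\|\xi_x-\xi_{x'}\|\le2(L+\rho)\|x-x'\|$. Interpolating between the first and fourth moments bounds the $L^2$ distance by a multiple of $\|x-x'\|^{1/3}$, uniformly over $\mathcal P$. This proves equicontinuity of $\Sigma(\cdot)$.

Next draw $n_0$ samples at $p$. The sample covariance of $G(p,z)$ is $\Sigma+o_P(1)$. By Assumption 1, the average of $\nabla_xG(p,z)$ differs from $A$ by at most
$$\Lambda(1+\gamma)\|p-x^\star\|+O_P(n_0^{-1/2})=O_P(n_0^{-1/2}).$$

Finally, draw $n_0$ samples at each of the $d$ points obtained by increasing one coordinate of $p$ by $n_0^{-1/4}$. At a smooth problem, the resulting finite differences estimate $W$ with bias and noise both $O_P(n_0^{-1/4})$. Subtract the estimate of $A$ to estimate $B$.

Project each of the three estimates, in the Frobenius norm, onto its closed convex set of admissible values. This does not increase the errors. ∎

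## Appendix B. Proof of Proposition 12

The $\rho$-Lipschitz maps on $\mathcal X$ form a complete metric space under the supremum norm. Take an open neighborhood of $x\mapsto Bx$ so small that all its equilibria lie in the open unit ball.

For fixed $n$, the law of the data is continuous in $m$ in total variation. The equilibrium is also continuous in $m$. Since $\mathcal C_n$ is closed, the reverse Fatou lemma shows that the coverage probability is upper semicontinuous in $m$. The sets
$$\{m:\text{the coverage is at least }1-\delta\text{ for all }n\ge k\},\qquad k=1,2,\dots,$$
are therefore relatively closed. By hypothesis, they cover the neighborhood. By Baire's theorem, one of them contains a nonempty open set $\mathcal O$.

Choose $m\in\mathcal O$ with Lipschitz constant less than $\rho$, rescaling slightly if necessary. Let $x^\star$ be its equilibrium. For any $\epsilon>0$, a logarithmic cutoff provides a Lipschitz function $\chi$ with values in $[0,1]$ that equals one near $x^\star$, vanishes outside the $\epsilon$-ball about $x^\star$, and satisfies $\|\nabla\chi(x)\|\le\epsilon/\|x-x^\star\|$. Set
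$$\tilde m(x)=(1-\chi(x))\,m(x)+\chi(x)\big(m(x^\star)+B(x-x^\star)\big).$$
Its Lipschitz constant is at most $\max\{\operatorname{Lip}(m),\|B\|\}+2\rho\epsilon$. For small $\epsilon$, it therefore belongs to $\mathcal O$.

By (13), the function $\phi$ of Lemma 9 is supported within distance $\|Wh\|/(\rho-\|B\|)$ of its center. Center it at $x^\star+\theta+h$. For small $\theta$ and $h$, its support lies inside the region where $\tilde m$ is affine. Then $\tilde m-W\theta+\phi q$ is locally $\rho$-Lipschitz, hence $\rho$-Lipschitz on the convex set $\mathcal X$. It belongs to $\mathcal O$ and has equilibrium $x^\star+\theta+h$. For the remaining values of $(\theta,h)$, which have probability $o(1)$, take $\phi=0$.

Under $\tilde m-W\theta$, the vectors $W^{-1}(\tilde m(x_t)-z_t)$ are again i.i.d. $\mathsf N(\theta,V)$. Lemma 10 and the proof of Theorem 8 now apply with the origin moved to $x^\star$, using coverage on $\mathcal O$ in place of honesty. ∎
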